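# Handling CVaR Constraints on Arbitrarily Long Routes: A Fourth-Root Law for Bounded Independent Segment Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical agent can check the risk of a long route by storing a small cost distribution for each segment and convolving these distributions. With the usual fixed grid of atoms, the discretization error grows without bound as the route gets longer. We determine how large the representation must be when segment costs are independent, lie in $[0,1]$ and have known laws. For every fixed tolerance, $\Theta(\log^{1/4}(1/\alpha))$ atoms per segment are necessary and sufficient, as $\alpha\to0$, to preserve the Conditional Value at Risk (CVaR) at level $\alpha$ of all routes of all lengths. The lower bound also holds for every continuous summary of a distribution, with any decoder. The proof rests on a formula that gives the CVaR of any route to within 12, at every horizon and every risk level, from quantities that add along the route. The formula also yields a polynomial-time search on any finite roadmap. It returns a path no longer than the best feasible one and exceeds the CVaR threshold by at most 26.

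## Introduction

Long navigation tasks are often solved by training a policy to move between nearby states and then searching for a sequence of waypoints (Eysenbach, Salakhutdinov, and Levine 2019). Lu, Sinha, and Varakantham (2024) added risk constraints to this design. In their method, CoSHRL, the lower level learns a discrete cost distribution for each short segment. The upper level convolves these distributions and rejects paths whose CVaR is too large. Their experiments show a violation at the strictest risk level tested, which they attribute to discretization and truncation.

Discretization is a real obstacle at long horizons. Consider the mean-preserving projection onto a grid of spacing $1/N$, which is standard in distributional Reinforcement Learning (RL). It turns the constant cost $1/(2N)$ into a fair coin on $\{0,1/N\}$. On a route with $H$ such segments, the CVaR at any fixed level $\alpha<1$ is then wrong by order $\sqrt H/N$. Small $\alpha$ adds a second difficulty, since the answer can depend on very unlikely outcomes of each segment. This raises the following question:

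- How much must the lower level report about a segment, without knowing the route, so that the upper level can evaluate the risk of every route containing it?

**Contributions:** For independent segment costs in $[0,1]$ we prove the following.

1. The CVaR of a route is within 12 of an explicit one-parameter minimum of additive edge weights, uniformly in the horizon and in $\alpha$ (Theorem 1).
2. CVaR-constrained path search can be solved in polynomial time, with no loss in path length and an additive violation of at most 26 (Theorem 2).
3. With $N\ge3$ atoms per segment, the smallest worst-case CVaR error $E(N,\alpha)$ over routes of all lengths satisfies
$$1+E(N,\alpha)=\Theta\Big(1+\frac{\log(1/\alpha)}{N^4}\Big).\tag{1}$$
Any tolerance $\varepsilon\le1$ is reached with $O(\varepsilon^{-1}\log^{1/4}(e/\alpha))$ atoms (Theorem 3).
4. The lower bound in (1) also holds for any $N$ continuous statistics and for any $N$ bits (Theorem 4).

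**Related Work:** *Distributional RL* commonly uses categorical or quantile representations (Rowland et al. 2018; Dabney et al. 2018). Their error bounds grow with the horizon or the effective horizon (see also Marthe, Garivier, and Vernade 2023). Matching $N$ moments of a law on an interval of length $H$ gives Wasserstein error $O(H/N)$ (Kong and Valiant 2017), a bound recently used for distributional RL in arXiv:2612.18265.

*Normal approximation* of a bounded independent sum has a transport error that does not grow with the number of terms (Rio 2009). Horizon-free accuracy at a fixed $\alpha$ is therefore to be expected. The issue is uniformity in $\alpha$: by Theorem 4, any fixed number of moments loses order $\log(1/\alpha)$. Talagrand (1995) and Fan, Grama, and Liu (2015) sharpen the Chernoff bound for deviations up to a constant multiple of the variance. We use the same classical combination of exponential tilting and the Berry–Esseen theorem. Our comparison variable is the signed root of saddlepoint theory (Lugannani and Rice 1980). Zubkov and Serov (2013) showed that it locates every quantile of a binomial law to within one step. Theorem 1 extends this, with a larger constant, to all bounded independent sums.

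*Risk-aware planning* often replaces CVaR by the entropic value at risk (Nemirovski and Shapiro 2006; Ahmadi-Javid 2012), which can be optimized by scanning one parameter (Hau, Petrik, and Ghavamzadeh 2023). At its usual level, this surrogate can be wrong by order $\sqrt H$. We show that a different level makes the error constant. Other path algorithms treat Gaussian or mean–variance objectives (Nikolova 2010), or relax the budget by a factor $1+\varepsilon$ at a cost at least exponential in $1/\varepsilon$ (Li and Yuan 2013).

### Problem Formulation

A roadmap is a directed graph with $n$ waypoints and edge set $\mathcal E$. Edge $e$ has a nonnegative length, which is its negated reward, and a random cost $X_e\in[0,1]$. Costs are independent, as the convolution in CoSHRL presumes. If costs lie in $[0,B]$, all error bounds are multiplied by $B$. For $\alpha\in(0,1)$, define
$$\mathrm{VaR}_\alpha(S)=\inf\{x:\Pr(S>x)\le\alpha\},\qquad \mathrm{CVaR}_\alpha(S)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_\beta(S)\,d\beta .$$
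The search problem asks for a shortest simple path $\sigma$ from $s_O$ to $s_G$ with $\mathrm{CVaR}_\alpha(\sum_{e\in\sigma}X_e)\le K$.

An *$N$-atom rule* maps each law on $[0,1]$ to a law on $[0,1]$ with at most $N$ atoms. Its error on a finite sequence of laws is the absolute change that it causes in the $\mathrm{CVaR}_\alpha$ of their convolution. We define $E(N,\alpha)$ as the infimum, over rules, of the supremum of this error over all finite sequences.

Throughout, $Z$ is standard normal, $\bar\Phi(z)=\Pr(Z>z)$, and
$$z_\alpha=\bar\Phi^{-1}(\alpha),\qquad \kappa_\alpha=\mathbb E[Z\mid Z>z_\alpha],\qquad \ell_\alpha=\kappa_\alpha^2/2 .$$
Logarithms are natural, and implied constants are absolute unless a tolerance has been fixed.

## Approach

For a bounded random variable $X$, or its law, write
$$\Lambda(\lambda)=\log\mathbb Ee^{\lambda X},\quad m=\Lambda',\quad v=\Lambda'',\quad J(\lambda)=\lambda m(\lambda)-\Lambda(\lambda)=\int_0^\lambda s\,v(s)\,ds .$$
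The law tilted by $e^{\lambda X}$ has mean $m(\lambda)$, variance $v(\lambda)$ and relative entropy $J(\lambda)$. For $\tau>0$ and $\ell\ge0$, put
$$\rho(\tau)=\tau\Lambda(1/\tau),\qquad g(\ell)=\inf_{\tau>0}\{\rho(\tau)+\tau\ell\}.$$
The entropic risk $\rho$ is additive over independent sums. It is nonincreasing, with $\rho'(\tau)=-J(1/\tau)$. To treat both tails, set $G_X(z)=g_X(z^2/2)$ for $z\ge0$ and $G_X(z)=-g_{-X}(z^2/2)$ for $z<0$.

**Lower Level Agent**: We measure the quality of a stored distribution as follows.

**Definition 1.** For laws $\mu,\nu$ with bounded support,
$$\Delta(\mu,\nu)=\sup_{z\ne0}\frac{|G_\mu(z)-G_\nu(z)|}{z^2/2}.$$

In this distance, the error of a route is at most the *largest* error of a segment.

**Lemma 1.** *Suppose that $\Delta(\mu_i,\nu_i)\le\delta$ for $i=1,\dots,H$.*

*(a) $\Delta(\mu_1*\dots*\mu_H,\ \nu_1*\dots*\nu_H)\le\delta$.*

*(b) $\Delta(\sum_i p_i\mu_i,\sum_i p_i\nu_i)\le\delta$ for every probability vector $p$.*

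*Moreover, (c) two laws on an interval of length $w$ with equal means and equal variances satisfy $\Delta\le w$.*

*Representation*: The lower level stores a law with few atoms that is close in $\Delta$ to the true one.

**Lemma 2.** *For every law $\mu$ on $[0,1]$ and every $0<\delta\le1/2$, there is a law $\nu$ with $O(\delta^{-1/4})$ atoms, all in the support of $\mu$, such that $\Delta(\mu,\nu)\le4\delta$.*

The law $\nu$ matches the integrals of a list of functions $x^qe^{\lambda x}$, where the values of $\lambda$ are chosen according to $\mu$.

**Upper Level Agent**: The search needs no convolutions. It solves $n$ problems, each with one additive constraint.

> **Algorithm 1: EntropicSearch**$(s_O,s_G,\alpha,K)$
>
> 1. For $j=1,\dots,n$:
>    - Give each edge the weight $w_j(e)=\lfloor n\,\rho_{X_e}(j/\ell_\alpha)\rfloor/n$.
>    - Find a shortest path $\sigma_j$ from $s_O$ to $s_G$ of total weight at most $K+13-j$, if one exists.
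> 2. Return the shortest of the paths found.

*Algorithm Description*: Weights are multiples of $1/n$ in $[0,1]$, so a simple path has one of at most $n^2$ total weights. Each $\sigma_j$ is found by Dijkstra's algorithm on pairs (waypoint, accumulated weight), followed by deletion of cycles. This is the usual treatment of restricted shortest paths (Hassin 1992).

**Theoretical Results**: The first theorem connects $g$ to the risk constraint.

**Theorem 1.** *Let $S$ be a finite sum of independent random variables, each confined to an interval of length 1. For every $\alpha\in(0,1)$,*
$$|\mathrm{VaR}_\alpha(S)-G_S(z_\alpha)|\le9,\qquad |\mathrm{CVaR}_\alpha(S)-g_S(\ell_\alpha)|\le12 .$$

Thus the CVaR of a path is within 12 of $\inf_\tau\{\sum_e\rho_{X_e}(\tau)+\tau\ell_\alpha\}$. No condition is placed on the number of edges, their variances or the size of $\alpha$. The entropic value at risk is the same expression with $\log(1/\alpha)$ in place of $\ell_\alpha$.

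**Theorem 2.** *Any path returned by Algorithm 1 has $\mathrm{CVaR}_\alpha$ at most $K+26$. If a path with $\mathrm{CVaR}_\alpha\le K$ exists, the algorithm returns a path no longer than the shortest such path. It uses $n|\mathcal E|$ evaluations of $\rho$ and $n$ runs of Dijkstra's algorithm, each on at most $n^3$ nodes and $n^2|\mathcal E|$ arcs.*

Running the algorithm with threshold $K-26$ guarantees that any returned path is feasible.

**Theorem 3.** *For all integers $b,k\ge1$, there is an $O(bk)$-atom rule with the following property. Let $S$ be any finite sum of independent costs in $[0,1]$, and let $\hat S$ be the corresponding sum after the rule is applied to each law. Then $S$, $\hat S$ and $Z$ can be coupled so that*
$$|S-\hat S|\le\frac1b\Big(18+\frac{Z^2}{2k^4}\Big).$$
*Consequently, for all $\alpha\in(0,1)$ simultaneously,*
$$|\mathrm{CVaR}_\alpha(S)-\mathrm{CVaR}_\alpha(\hat S)|\le\frac1b\Big(18+\frac{\log(e/\alpha)}{k^4}\Big).$$

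Taking $b=\lceil19/\varepsilon\rceil$ and $k=\lceil\log^{1/4}(e/\alpha)\rceil$ gives error at most $\varepsilon$ at every level from $\alpha$ to 1. It also gives $\Pr(|S-\hat S|>\varepsilon)\le\alpha$.

Theorem 3 extends to random routes. Consider a finite Markov decision process of any finite horizon, with a cost law on $[0,1]$ for each transition $(s,a,s')$. Suppose that the policy observes past states and actions but not realized costs. Costs are then independent given the trajectory. Applying the coupling conditionally gives the same bounds.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all $N\ge1$ and $\alpha\in(0,1)$. Suppose that each segment law is summarized in one of these ways, possibly depending on $\alpha$:*

*(i) by an $N$-atom rule, with the route evaluated by convolution;*

*(ii) by $N$ real numbers that are continuous in total variation, with the route evaluated by any function of its sequence of summaries;*

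*(iii) by $N$ bits, again with any such function.*

*Then some route with independent, identically distributed costs in $[0,1]$ has $\mathrm{CVaR}_\alpha$ error at least $c\log(1/\alpha)/N^4-14$.*

The fourth power has a simple origin. Tilts up to $\lambda$ can reveal about $\sqrt\lambda$ separate features of a law. Missing one feature changes $\rho$ by about $1/\lambda$. An event of probability $\alpha$ can tilt about $\log(1/\alpha)/\lambda$ segments that far. With $\lambda\approx N^2$, the total error is $\log(1/\alpha)/N^4$. Lemma 2 shows that no law is harder than this. All proofs, including the derivation of (1), are in the Appendix.

## Discussion

For bounded independent costs, the size of a segment model need not depend on the length of the task. At a fixed tolerance, it must grow as the fourth root of $\log(1/\alpha)$. If an error of a constant number of segment costs is acceptable, the upper level can work with additive constraints alone.

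The results have several limits. Segment laws are taken as given, so estimation error is a separate matter. The search guarantee concerns a fixed roadmap. Policies that react to realized costs are not covered. The constants are not optimized and we report no experiments, so the advantage over simpler representations is established only asymptotically. Finally, (1) determines the error up to constant factors and an additive constant. The optimal joint dependence on $\varepsilon$ and $\alpha$ as both tend to zero remains open.

## References

Ahmadi-Javid, A. 2012. Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.* 155.

Dabney, W.; Rowland, M.; Bellemare, M. G.; and Munos, R. 2018. Distributional reinforcement learning with quantile regression. *AAAI*.

*Distributional Reinforcement Learning via Bellman-Closed Statistics*. 2026. arXiv:2612.18265.

Eysenbach, B.; Salakhutdinov, R.; and Levine, S. 2019. Search on the replay buffer: Bridging planning and reinforcement learning. *NeurIPS*.

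Fan, X.; Grama, I.; and Liu, Q. 2015. Sharp large deviation results for sums of independent random variables. *Sci. China Math.* 58.

Hassin, R. 1992. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* 17.

Hau, J. L.; Petrik, M.; and Ghavamzadeh, M. 2023. Entropic risk optimization in discounted MDPs. *AISTATS*.

Kong, W.; and Valiant, G. 2017. Spectrum estimation from samples. *Ann. Statist.* 45.

Li, J.; and Yuan, W. 2013. Stochastic combinatorial optimization via Poisson approximation. *STOC*.

Lu, Y.; Sinha, A.; and Varakantham, P. 2024. Handling long and richly constrained tasks through constrained hierarchical reinforcement learning. *AAAI*. arXiv:2302.10639.

Lugannani, R.; and Rice, S. 1980. Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12.

Marthe, A.; Garivier, A.; and Vernade, C. 2023. Beyond average return in Markov decision processes. *NeurIPS*.

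Nemirovski, A.; and Shapiro, A. 2006. Convex approximations of chance constrained programs. *SIAM J. Optim.* 17.

Nikolova, E. 2010. Approximation algorithms for reliable stochastic combinatorial optimization. *APPROX*.

Pólya, G.; and Szegő, G. 1976. *Problems and Theorems in Analysis II*. Springer.

Rio, E. 2009. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45.

Rowland, M.; Bellemare, M. G.; Dabney, W.; Munos, R.; and Teh, Y. W. 2018. An analysis of categorical distributional reinforcement learning. *AISTATS*.

Shevtsova, I. G. 2010. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.* 82.

Zubkov, A. M.; and Serov, A. A. 2013. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57.

## Appendix

### Preliminaries

Entropy duality (see Ahmadi-Javid 2012) gives, for a law $\mu$ with bounded support,
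$$g(\ell)=\max\{\mathbb E_QX:\mathrm{KL}(Q\|\mu)\le\ell\},\qquad \rho(\tau)=\max_{\ell\ge0}\{g(\ell)-\tau\ell\}.\tag{2}$$
For $\lambda\ge0$ we have $g(J(\lambda))=m(\lambda)$. If $\ell\ge J(\infty)$, then $g(\ell)=\operatorname{ess\,sup}X$, and this value has probability $e^{-J(\infty)}$. By (2), the map $x\mapsto a+wx$ with $w>0$ sends $G$ to $a+wG$ and multiplies $\Delta$ by $w$.

Suppose that $X$ is a sum of independent variables, each confined to an interval of length 1. Under any tilt the summands remain independent, and the third absolute central moment of each is at most its variance. Hence $|v'|\le v$, and
$$e^{-|s-\lambda|}v(\lambda)\le v(s)\le e^{|s-\lambda|}v(\lambda).\tag{3}$$
For a single law on $[0,1]$ and $\lambda\ge0$, we also have $J(\lambda)\le\lambda$, because $m\le1$ and $\Lambda\ge0$.

### Proof of Theorem 1

Assume that $S$ is not constant. Put $r(\lambda)=\operatorname{sign}(\lambda)\sqrt{2J(\lambda)}$. Then $r$ is continuous and strictly increasing, $G(r(\lambda))=m(\lambda)$, and $G$ is continuous. We first prove that, for all real $z$,
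$$\Pr(S>G(z)+9)\le\bar\Phi(z)\le\Pr(S\ge G(z)-9).\tag{4}$$
Replacing $S$ by $-S$ reduces this to $z\ge0$. If $z\ge r(\infty)$, the left side is zero and the right side is at least $e^{-r(\infty)^2/2}\ge\bar\Phi(z)$. So let $z=r(\lambda)$ with $\lambda\ge0$.

Let $Q$ be the law tilted by $e^{\lambda S}$. Write $W=S-m(\lambda)$ and $u^2=v(\lambda)$ with $u>0$. Define
$$\Psi(x)=e^{x^2/2}\bar\Phi(x)=\mathbb E[e^{-xZ};Z>0].$$
The original law has density $e^{-z^2/2-\lambda W}$ with respect to $Q$, so (4) becomes
$$\mathbb E_Q[e^{-\lambda W};W>9]\le\Psi(z)\le\mathbb E_Q[e^{-\lambda W};W\ge-9].\tag{5}$$
By (3), $e^{-\lambda/2}\lambda u\le z\le e^{\lambda/2}\lambda u$. On $(0,\infty)$ the function $\Psi$ decreases, while $x\Psi(x)=(2\pi)^{-1/2}\int_0^\infty e^{-y-y^2/(2x^2)}dy$ increases. Therefore
$$e^{-\lambda/2}\Psi(\lambda u)\le\Psi(z)\le e^{\lambda/2}\Psi(\lambda u).\tag{6}$$

*Case $u\ge2.7$.* The Berry–Esseen theorem for independent summands (Shevtsova 2010) bounds the Kolmogorov distance between $W$ and $uZ$ by $0.56u^{-3}$ times the sum of the third absolute central moments. Here this is at most $0.56/u$, so the probabilities of any interval differ by at most $1.12/u$.

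Let $\gamma(x)=e^{-x^2/(2u^2)}$. If $h\ge0$ is bounded and its superlevel sets are intervals, integrating over the levels gives
$$\Big|u\sqrt{2\pi}\,\mathbb E_Qh(W)-\int h\gamma\Big|\le2.81\sup h.\tag{7}$$
Put $I=\int_0^\infty e^{-\lambda x}\gamma(x)\,dx=u\sqrt{2\pi}\,\Psi(\lambda u)$. The integral $\int_0^{8.5}\gamma$ increases with $u$ and exceeds $3.37$ at $u=2.7$.

Take $h(x)=e^{-\lambda(x-1/2)}\mathbf 1\{x>9\}$. Then $\sup h=e^{-8.5\lambda}$ and
$$\int h\gamma\le\int_{8.5}^\infty e^{-\lambda x}\gamma(x)\,dx\le I-3.37e^{-8.5\lambda}.$$
By (7), $\mathbb E_Qh(W)\le\Psi(\lambda u)$. With (6), this proves the left inequality of (5).

Next take $h(x)=\min\{1,e^{-\lambda(x+1/2)}\}\mathbf 1\{x\ge-9\}$ and $h_0(x)=h(x-1/2)$. We have $\int h_0\gamma\ge I+3.37$ and $\int(h_0-h)_+\,dx\le1/2$. Thus $\int h\gamma\ge I+2.87$, and (7) gives $\mathbb E_Qh(W)\ge\Psi(\lambda u)$. Since $e^{-\lambda x}\mathbf 1\{x\ge-9\}\ge e^{\lambda/2}h(x)$, the right inequality of (5) follows from (6).

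*Case $u<2.7$.* Chebyshev's inequality gives $Q(|W|>9)\le0.09$. The left side of (5) is then at most $0.09e^{-9\lambda}$. By (6),
$$\Psi(z)\ge e^{-3.2\lambda}\Pr(0<Z<1)\ge0.34e^{-3.2\lambda},$$
which proves the left inequality.

For the right inequality, let $q$ be the increasing quantile function of $W$ under $Q$. Put $p=Q(W<-9)$ and $D=1+3u^2<23$. Independence gives $\mathbb E_QW^4\le u^2D$, so Hölder's inequality gives $\mathbb E_Q|W|\ge u^2/\sqrt D$. The function $s\mapsto\int_{1-s}^1q$ is concave, vanishes at 0 and 1, and has maximum $\mathbb E_Q|W|/2$. Since $6D^{3/2}<729$,
$$\int_{2/3}^1q\ \ge\ \frac{u^2}{6\sqrt D}\ \ge\ \frac{u^2D}{9^3}\ \ge\ \mathbb E_Q[|W|;W<-9]=-\int_0^pq .$$
As $\int_0^1q=0$, it follows that $\int_p^{2/3}q\le0$. By Jensen's inequality, the right side of (5) is at least
$$\int_p^{2/3}e^{-\lambda q}\ge\tfrac23-p\ge\tfrac12\ge\Psi(z).$$
This proves (4).

*Value at Risk.* The left inequality of (4) gives $\mathrm{VaR}_\alpha(S)\le G(z_\alpha)+9$. The right inequality gives $\mathrm{VaR}_\alpha(S)\ge G(z)-9$ for every $z<z_\alpha$. Continuity of $G$ finishes the first claim.

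*Conditional Value at Risk.* Write $z=z_\alpha$ and $\kappa=\kappa_\alpha$, and let $Y$ have the law of $Z$ given $Z>z$. Then $\mathbb EY=\kappa$, $\mathbb EY^2=1+z\kappa$ and $\operatorname{Var}Y\le1$. By the first claim, $\mathrm{CVaR}_\alpha(S)$ is within 9 of $\mathbb EG(Y)$. Since $G(\kappa)=g(\ell_\alpha)$, it remains to show that $|\mathbb EG(Y)-G(\kappa)|\le3$.

From $rr'=\lambda v$ we obtain, at $y=r(\lambda)\ne0$,
$$G'(y)=\frac y\lambda,\qquad G''(y)=\frac1\lambda\Big(1-\frac{y^2}{\lambda^2v(\lambda)}\Big).$$
By (3), $G'$ extends continuously to 0, and $|G''|\le e-1<2$ for $0<|\lambda|\le1$. Let $\tilde G$ equal $G$ on $[r(-1),r(1)]$ and follow the tangent lines outside. Then $\tilde G'$ is 2-Lipschitz, so
$$|\mathbb E\tilde G(Y)-\tilde G(\kappa)|\le\operatorname{Var}Y\le1 .$$

Outside that interval, both $G'(y)$ and $\tilde G'(y)$ lie in $[0,|y|]$ almost everywhere. So $R=G-\tilde G$ satisfies $|R(y)-R(z_+)|\le(y^2-z_+^2)/2$ for $y\ge z$, where $z_+=\max\{z,0\}$. Hence
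$$|\mathbb ER(Y)-R(\kappa)|\le\mathbb EY^2-z_+^2=1+z\kappa-z_+^2\le2 .$$
The last step uses the Mills ratio bound $\kappa\le z+1/z$ for $z>0$. ∎

### Proof of Theorem 2

Write $\ell=\ell_\alpha$. Let $S$ be the cost of a feasible simple path. Theorem 1 gives $g_S(\ell)\le K+12$.

Extend $\rho_S$ continuously by $\rho_S(0)=\operatorname{ess\,sup}S$. The infimum defining $g_S(\ell)$ is then attained at some $\tau\ge0$, and $\tau\ell\le g_S(\ell)\le n-1$. For $j=\lfloor\tau\ell\rfloor+1\le n$, monotonicity gives
$$\rho_S(j/\ell)+j\le\rho_S(\tau)+\tau\ell+1\le K+13 .$$
The path is therefore admissible in iteration $j$, so the returned path is no longer.

Conversely, let $S$ be the cost of a path found in iteration $j$. Rounding lowers its total weight by at most 1. Hence $g_S(\ell)\le\rho_S(j/\ell)+j\le K+14$, and Theorem 1 gives $\mathrm{CVaR}_\alpha(S)\le K+26$. The operation count follows from the description of the algorithm. ∎

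### Proof of Lemma 1

The definition of $g$ and the second identity in (2) give the equivalence
$$g_\nu(\ell)\le g_\mu(\ell)+\delta\ell\ \ \text{for all }\ell\ge0\quad\Longleftrightarrow\quad\rho_\nu(\tau+\delta)\le\rho_\mu(\tau)\ \ \text{for all }\tau>0.\tag{8}$$
The bound $\Delta\le\delta$ consists of four such conditions, obtained by exchanging the two laws and by reflecting them. By symmetry, we check one.

(a) The inequalities on the right of (8) add over independent summands.

(b) Let $\mu$ and $\nu$ be the two mixtures, and let $Q$ attain $g_\nu(\ell)$ in (2). Multiplying each component $p_i\nu_i$ by $dQ/d\nu$ writes $Q=\sum_iq_iQ_i$. With $\ell_i=\mathrm{KL}(Q_i\|\nu_i)$, the chain rule gives
$$\mathrm{KL}(q\|p)+\sum_iq_i\ell_i\le\ell .$$
By hypothesis there is $Q_i'$ with $\mathrm{KL}(Q_i'\|\mu_i)\le\ell_i$ whose mean is at least that of $Q_i$ minus $\delta\ell_i$. By the chain rule and data processing, $\mathrm{KL}(\sum_iq_iQ_i'\,\|\,\mu)\le\ell$. So $g_\mu(\ell)\ge g_\nu(\ell)-\delta\ell$.

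(c) Take $w=1$, and let $m_0,v_0$ be the common mean and variance. Integrating (3) twice shows that, for either law and $\lambda>0$,
$$v_0(e^{-\lambda}-1+\lambda)\le\Lambda(\lambda)-\lambda m_0\le v_0(e^\lambda-1-\lambda).$$
The left side is at least $v_0\lambda^2/(2+\lambda)$. For $\lambda<2$, the right side is at most $v_0\lambda^2/(2-\lambda)$. Therefore
$$\rho_\nu(\tau+1)\le m_0+\frac{v_0}{2\tau+1}\le\rho_\mu(\tau),$$
and (8) applies. ∎

### Proof of Lemma 2

Say that $\nu$ *matches* a function $f$ if $\int f\,d\nu=\int f\,d\mu$. By Carathéodory's theorem, any $M$ continuous functions are matched by a law with at most $M+1$ atoms in the support of $\mu$. It therefore suffices to find a short list of functions whose matching forces $\Delta$ to be small. Below, $m,v,J$ refer to $\mu$.

**Lemma 3.** *Let $0\le a<a'$, $t>0$ and $A\ge(a'-a)(m(a')-m(a))$. There is a list of continuous functions such that every law $\nu$ on $[0,1]$ matching them satisfies $\Lambda_\nu(a)=\Lambda_\mu(a)$ and $|\Lambda_\nu-\Lambda_\mu|\le t$ on $[a,a']$. The list has size $O(1+\sqrt{A/t})$ if $t\ge1$, and size $O((1+\sqrt A)\log^2(2/t))$ if $t<1$.*

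*Proof.* Put $T=\max\{t,1\}$ and $s=1+\lfloor\sqrt{A/T}\rfloor$. Take the common refinement of a partition of $[a,a']$ into $s$ equal lengths and a partition into $s$ equal increments of $m$. It has at most $2s$ pieces $[c,c']$, each with
$$(c'-c)(m(c')-m(c))\le T .$$
At every endpoint $c$, include $e^{cx}$ and $xe^{cx}$ in the list. Then $\Lambda$ and $\Lambda'$ agree there for the two laws. On a piece, both derivatives lie in $[m(c),m(c')]$, so
$$|\Lambda_\nu(\lambda)-\Lambda_\mu(\lambda)|\le T\,\frac{\operatorname{dist}(\lambda,\{c,c'\})}{c'-c}.$$
This settles the case $t\ge1$. For $t<1$, it handles the points within $t(c'-c)$ of an endpoint.

Cover the rest of the piece by $O(\log(2/t))$ intervals $[y-R/2,y+R/2]$, where $R=\operatorname{dist}(y,\{c,c'\})$. The centers at distances $2^{-i}(c'-c)$ from either end, for $1\le i\le\lceil\log_2(1/t)\rceil$, suffice. At each center include $x^qe^{yx}$ for $0\le q<p$, where $p=\lceil\log_2(6/t)\rceil$.

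For each of the two laws, consider the entire function
$$F(\lambda)=e^{-\Lambda(c)-(\lambda-c)m(c)}\,\mathbb Ee^{\lambda X}.$$
By convexity of $\Lambda$ and $T=1$, it takes values in $[1,e]$ on $[c,c']$. Also $|F(\lambda)|\le F(\operatorname{Re}\lambda)$. Thus $F_\nu-F_\mu$ is bounded by $2e$ on the disc $|\lambda-y|\le R$, and it vanishes to order $p$ at $y$. Schwarz's lemma bounds it by $2e\cdot2^{-p}\le t$ on the disc of half that radius. The logarithm is 1-Lipschitz on $[1,e]$, which completes the proof. ∎

*Laws with $v(0)\ge\delta^2/4$.* Put $a_0=\delta$. Let $a_{i+1}$ be the smallest $\lambda>a_i$ with $\lambda=2a_i$ or $J(\lambda)=2J(a_i)$. Stop on reaching or passing $1/\delta$. For each block $[a_i,a_{i+1}]$, set
$$t_i=\delta\,a_iJ(a_i),\qquad A_i=J(a_i).$$
Then $t_{i+1}\ge2t_i$. By (3), $t_0\ge\delta^6/14$. Every block has $t_i\le\delta a_i^2\le1/\delta$. So there are $O(\log(1/\delta))$ blocks. Moreover,
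$$(a_{i+1}-a_i)\big(m(a_{i+1})-m(a_i)\big)\le\int_{a_i}^{a_{i+1}}s\,v(s)\,ds\le A_i,$$
and $J(a_i)\le a_i$ gives $\sqrt{A_i}\le(t_i/\delta)^{1/4}$.

Apply Lemma 3 to each block with these values. Since the $t_i$ at least double at each step, the total number of functions is
$$O\Big(\log^3\frac1\delta+\delta^{-1/4}\sum_{t_i<1}t_i^{1/4}\log^2\frac2{t_i}+\delta^{-1/4}\sum_{t_i\ge1}t_i^{-1/4}\Big)=O(\delta^{-1/4}).$$
Add $x,x^2,x^3$. Also add the functions $f(1-x)$, where $f$ runs over the list constructed for the law of $1-X$. Let $\nu$ match all of them.

We claim that, for every $\tau>\delta$,
$$\rho_\mu(\tau+\delta)\le\rho_\nu(\tau)\le\rho_\mu(\tau-\delta).\tag{9}$$
Put $\lambda=1/\tau$ and $\lambda^-=1/(\tau+\delta)$. Since $\rho_\mu'(\tau)=-J(1/\tau)$,
$$\rho_\mu(\tau-\delta)-\rho_\mu(\tau)\ge\delta J(\lambda),\qquad \rho_\mu(\tau)-\rho_\mu(\tau+\delta)\ge\delta J(\lambda^-).$$

Suppose first that $\lambda\in[a_i,a_{i+1}]$. Then $|\rho_\nu(\tau)-\rho_\mu(\tau)|\le t_i/\lambda\le\delta J(a_i)$. This proves the right inequality of (9), and also the left one if $\lambda^-\ge a_i$. If $\lambda^-<a_i$, exact matching at $a_i$ gives
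$$\rho_\nu(\tau)\ge\rho_\nu(1/a_i)=\rho_\mu(1/a_i)\ge\rho_\mu(\tau+\delta).$$

The remaining case is $\lambda\le\delta$. Every law on $[0,1]$ has $|\Lambda^{(4)}|\le\Lambda''$, since both its fourth central moment and three times its squared variance are at most its variance, under any tilt. As three moments match, Taylor's theorem and (3) give
$$|\rho_\nu(\tau)-\rho_\mu(\tau)|\le e^\lambda v(0)\lambda^3/12 .$$
Here $\lambda^-\ge0.8\lambda$, so $J(\lambda^-)\ge0.32e^{-\lambda}v(0)\lambda^2$. Because $e^{2\lambda}/12\le e/12<0.32$, the difference is at most $\delta J(\lambda^-)$. This proves (9).

For all $\tau>0$, (9) gives $\rho_\nu(\tau+\delta)\le\rho_\mu(\tau)$ and $\rho_\mu(\tau+2\delta)\le\rho_\nu(\tau+\delta)\le\rho_\nu(\tau)$. The same holds for the reflected laws. By (8), $\Delta(\mu,\nu)\le2\delta$.

*Laws with $v(0)<\delta^2/4$.* Let
$$U=\{x:|x-m(0)|\le\delta\},\qquad V=\{x:|x-m(0)|>2\delta\}.$$
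Chebyshev's inequality gives $\mu(U)\ge3/4$ and $\mu(V)\le1/4$. We can therefore write
$$\mu=2\mu(V)\,\mu'+(1-2\mu(V))\,\mu'',\qquad \mu'=\tfrac12\mu(\cdot\mid U)+\tfrac12\mu(\cdot\mid V),$$
where $\mu''$ is a law on an interval of length $4\delta$. The first term is omitted if $\mu(V)=0$.

The variance of $\mu'$ is at least $\delta^2/4$, so the previous case applies to it. Replace $\mu''$ by a law with at most three atoms that matches $x$ and $x^2$. Parts (c) and (b) of Lemma 1 give $\Delta\le4\delta$ for the resulting mixture. ∎

### Proof of Theorem 3

Partition $[0,1]$ into $b$ cells of length $1/b$. The rule keeps the probability of each cell. It replaces the conditional law on each cell by the law from Lemma 2, after rescaling, with $\delta=1/(4k^4)$. This uses $O(bk)$ atoms, and each conditional law moves by at most $1/(bk^4)$ in $\Delta$.

Draw one cell label for each summand, and use the same labels for $S$ and $\hat S$. Given the labels, each is a sum of independent variables confined to intervals of length $1/b$. By Lemma 1(a) and Theorem 1, rescaled, their conditional values at risk at level $\bar\Phi(z)$ differ by at most
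$$\frac{18}b+\frac{z^2}{2bk^4}.$$
Evaluate both at $z=Z$, with $Z$ independent of the labels. This produces the correct two laws and the required coupling.

CVaR is monotone and subadditive, so the two CVaR values differ by at most $\mathrm{CVaR}_\alpha(|S-\hat S|)$. Finally, $\Pr(Z^2/2>x)\le e^{-x}$ implies $\mathrm{CVaR}_\alpha(Z^2/2)\le1+\log(1/\alpha)$. ∎

### Proof of Theorem 4

Put $M=2N+2$. For $\theta\in[-1,1]^M$, with $\theta_0=0$, let $\mu_\theta$ give the point $i/M$ a mass proportional to $e^{-5i^2+\theta_i}$, for $i=0,\dots,M$. Let $\lambda_j=10jM$. For $0\le j\le M$,
$$\sum_ie^{-5i^2+\theta_i+\lambda_ji/M}=e^{5j^2+\theta_j}(1+\xi_j),\qquad 0\le\xi_j\le2e^2\sum_{d\ge1}e^{-5d^2}<0.1 .$$
The case $j=0$ is the normalizing constant. Hence
$$|\Lambda_{\mu_\theta}(\lambda_j)-5j^2-\theta_j|\le0.1\qquad(1\le j\le M).\tag{10}$$

*Finding two laws.* In each of the three cases, we find two laws whose functions $\Lambda$ differ by at least $0.8$ at some $\lambda_j$ with $j\ge1$.

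(i) Let $\nu$ be the law that the rule assigns to $\mu_0$, the member with $\theta=0$. Suppose that $|\Lambda_\nu-\Lambda_{\mu_0}|<0.8$ at $\lambda_1,\dots,\lambda_M$. Take $\theta_j=(-1)^j$ for $j\ge1$. By (10), the function
$$\lambda\mapsto\int e^{\lambda x}\,d(\nu-\mu_\theta)$$
alternates strictly in sign at these points, so it has at least $2N+1$ real zeros. By Descartes' rule for exponential sums (Pólya and Szegő 1976, Part V), the number of real zeros is at most the number of sign changes in the coefficients, ordered by exponent. At most $N$ coefficients are positive, so there are at most $2N$ sign changes. This contradiction shows that $\nu$ and $\mu_0$ form the required pair.

(ii) Apply the Borsuk–Ulam theorem to the summary of $\mu_\theta$ on the boundary of the cube. It gives $\theta$ with $\|\theta\|_\infty=1$ such that $\mu_\theta$ and $\mu_{-\theta}$ have the same summary. By (10), they form the required pair.

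(iii) Two distinct vectors in $\{-1,1\}^M$ give laws with the same summary, and (10) applies again.

*Amplifying the difference.* Name the pair so that $\Lambda_\mu(\lambda)\ge\Lambda_\nu(\lambda)+0.8$, where $1\le\lambda\le160N^2$. Write $\ell=\ell_\alpha$ and $s=J_\mu(\lambda)\le\lambda$. Whenever $Hs\le\ell$,
$$g_{\mu^{*H}}(\ell)\ge Hm_\mu(\lambda)=\frac{H\Lambda_\mu(\lambda)+Hs}\lambda,\qquad g_{\nu^{*H}}(\ell)\le\frac{H\Lambda_\nu(\lambda)+\ell}\lambda .$$
If $s=0$, the difference is unbounded as $H$ grows. Otherwise take $H=\lfloor\ell/s\rfloor$. The difference is then at least
$$\frac{0.8H-s}\lambda\ge\frac{0.8\,\ell}{\lambda^2}-2 .$$
If $H=0$, this bound is negative and there is nothing to prove.

By Theorem 1, the two CVaR values differ by at least $\ell/(32000N^4)-26$. In case (i), this is the error of the rule. In cases (ii) and (iii), the two routes receive the same estimate, so one of the errors is at least half as large.

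It remains to compare $\ell_\alpha$ with $\log(1/\alpha)$. For $z\ge0$ we have $\bar\Phi(z)\ge e^{-(z+1)^2/2}/\sqrt{2\pi}\ge e^{-z^2-2}$. Since $\kappa_\alpha\ge z_\alpha$, this gives $\ell_\alpha\ge\frac12\log(1/\alpha)-1$ for $\alpha\le1/2$. The same bound is trivial for $\alpha>1/2$. The theorem follows with $c=1/128000$. ∎

### Derivation of (1)

The lower bound follows from Theorem 4(i) and $E(N,\alpha)\ge0$.

For the upper bound, let $C$ be the implied constant in the atom count of Theorem 3. If $N\ge C$, take $b=1$ and $k=\lfloor N/C\rfloor$. If $3\le N<C$, match two moments with three atoms. Lemma 1(c) gives $\Delta\le1$, and the proof of Theorem 3 then bounds the error by $19+\log(1/\alpha)$. ∎
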